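\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{lemmarep}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Y}{{\mathcal Y}}
\newcommand{\1}{{\bf 1}}

\begin{document}

\title{A Short Counting Proof of the\\ Torn-Paper Channel Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The noiseless binary torn-paper channel cuts an $n$-bit codeword between
neighboring bits, independently with probability $p_n$, and delivers the
fragments out of order. Shomorony and Vahid proved that its capacity is
$e^{-\alpha}$ when $p_n\log n\to\alpha$. We give a short, self-contained proof
that tracks a single quantity: the number of bits left when roughly the first
$\log n$ bits of every fragment are removed. The proof consists of two counting
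bounds and one application of Chebyshev's inequality, and it needs no
decomposition into parallel channels. It covers every $\alpha\in[0,\infty]$ and
also gives the strong converse.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that $n$ bits are printed along a strip of paper, that the strip rips at
each gap between bits independently with probability $p_n$, and that a reader is
handed the scraps in no particular order. How many message bits can the strip
carry? Shomorony and Vahid \cite{SV20,SV21} introduced this \emph{torn-paper
channel} as a model for strand breakage in DNA storage. They showed that, if
$p_n\log n\to\alpha$, its capacity is $e^{-\alpha}$. For comparison, evenly
spaced cuts of the same density give capacity $(1-\alpha)^+$ \cite{HSRT17,SH19}.

The converse in \cite{SV20} distributes the fragments into bins of similar
length and bounds the entropy of each bin by a histogram count from
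\cite{HSRT17}. It then exchanges a limit with an infinite sum, evaluates the
sum, and shrinks the bins. The full proof uses six lemmas, three of which are
concentration results for sums with a random number of terms. Ravi, Vahid and
Shomorony \cite{RVS24} keep the bins in their extension to other length
distributions and to lost fragments. Liu and Raviv \cite{LR26noisy}, who solve
the harder problem with bit flips, form one group for each exact length, bound
the groups separately, and evaluate the combined bound with Wald's equation.
Structured capacity-achieving codes appear in \cite{XW26,LR26codes}; their
analysis is longer than that of a random code.

In this paper we show that, for the noiseless channel, all fragment lengths can
be handled at once. For intuition, call the first $m\approx\log n$ bits of a
fragment its \emph{head} and the rest its \emph{tail}, and let $S$ be the total
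number of tail bits. If $m$ is a little below $\log n$, there are so few
possible heads that their histogram can be written in $o(n)$ bits. The output
can then be described in $S+o(n)$ bits. If $m\geq\log n$, the position of a
fragment fits in $m$ bits. The input can then be described, given the output, in
$n-S$ bits. The channel therefore conveys about $S$ bits. Finally, a bit lies in
a tail exactly when the $m$ gaps before it are uncut, and this has probability
$(1-p_n)^m\to e^{-\alpha}$.

The ingredients have precedents. Describing a sorted list by a histogram of its
leading bits, followed by the other bits verbatim, is the Elias--Fano
representation \cite{Elias74,Fano71}. The closest use of this idea that we know
of is by Liu and Raviv \cite{LR26noisy}, who sort prefixes and carry the
suffixes along within each group of equal-length fragments. A noisy analogue of
$S$ appears in their bound, and $S/n$ corresponds to the coverage minus the
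alignment cost of \cite{RVS24}. Our achievability argument is the alignment
union bound of \cite{SV20}, rewritten in terms of $S$. Counting position by
position is the usual way to compute coverage in shotgun sequencing (see, e.g.,
\cite{RVS21}). The simplification comes from two choices. Using one head length
for the entire output eliminates the length classes and the work of recombining
them. Writing $S$ as a sum over positions eliminates the random number of terms,
so that one variance bound serves both halves of the proof.

\section{Problem Setting}
\label{sec:problem}

The input is a string $X^n\in\{0,1\}^n$. Let $T_2,\dots,T_n$ be i.i.d.\
${\rm Bernoulli}(p_n)$ random variables, independent of the message and the
input. The channel cuts between $X_{j-1}$ and $X_j$ whenever $T_j=1$.
Equivalently, the fragment lengths are i.i.d.\ ${\rm Geometric}(p_n)$, with the
last fragment truncated at the end of the block. The receiver observes the
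multiset $\Y$ of fragments. This is equivalent to observing them in a uniformly
random order, since a receiver can generate such an order itself.

By an \emph{output} we mean any multiset $y$ of nonempty binary strings whose
lengths add up to $n$. A string $x\in\{0,1\}^n$ is \emph{consistent} with $y$ if
it is a concatenation of the members of $y$ in some order.

A rate-$R$ code assigns a codeword in $\{0,1\}^n$ to each of
$M=\lceil 2^{nR}\rceil$ messages. The message $W$ is uniform, and a decoder,
which may be randomized, computes an estimate $\hat W$ from $\Y$. The capacity
$C$ is the supremum of the rates $R\geq0$ for which some sequence of rate-$R$
codes has $\Pr(\hat W\neq W)\to0$ as $n\to\infty$.

\vspace{2mm}
\noindent{\bf Notation:}
We write $\log$ for $\log_2$, $|u|$ for the length of a string $u$, $\1\{A\}$
for the indicator of $A$, and $a^+$ for $\max(a,0)$. Sums over a multiset
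respect multiplicities, and $e^{-\infty}=0$.

\section{Main Results}
\label{sec:main}

We prove the capacity theorem of \cite{SV20}, along with its strong converse.

\begin{theorem}\label{thm:main}
If $p_n\log n\to\alpha\in[0,\infty]$, then the torn-paper channel has capacity
\[
C=e^{-\alpha}.
\]
Moreover, for $R>e^{-\alpha}$, every sequence of rate-$R$ codes has
$\Pr(\hat W\neq W)\to1$.
\end{theorem}

Both directions are expressed through the following quantity.

\begin{definition}
Fix an integer $m\geq1$. A fragment $u$ is \emph{long} if $|u|\geq m$ and
\emph{short} otherwise. Its \emph{head} consists of its first $\min(|u|,m)$
bits, and its \emph{tail} consists of the remaining bits, if any. The number of
tail bits in $y$ is
\[
S_m(y)=\sum_{u\in y}(|u|-m)^+ .
\]
\end{definition}

The random variable $S_m=S_m(\Y)$ depends only on the cuts, so its distribution
is the same for every code. The next lemma is all that we need to know about the
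tearing process.

\begin{lemma}\label{lem:lln}
If $p_n\log n\to\alpha\in[0,\infty]$ and $m/\log n\to1$, then
$S_m/n\to e^{-\alpha}$ in probability.
\end{lemma}

Sections~\ref{sec:converse} and~\ref{sec:ach} each combine Lemma~\ref{lem:lln}
with one counting lemma. The three lemmas are proved in
Section~\ref{sec:proofs}.

\section{Converse}
\label{sec:converse}

The converse holds because few outputs have few tail bits.

\begin{lemma}\label{lem:outputs}
For every integer $m\geq1$ and real $s\geq0$, the number of outputs $y$ with
$S_m(y)\leq s$ is at most
\begin{equation}\label{eq:count}
(n+1)^{2^{m+1}}\,(m+1)^{\lceil n/m\rceil}\;2^{s}.
\end{equation}
\end{lemma}

For large $n$, set $m=\lfloor\log n-2\log\log n\rfloor$. Then $m/\log n\to1$ and
$2^m\leq n/(\log n)^2$, so the first two factors in (\ref{eq:count}) together
have logarithm at most
\[
\frac{2n\log(n+1)}{(\log n)^2}+\Big\lceil\frac nm\Big\rceil\log(m+1)=o(n).
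\]

Let $R>r>e^{-\alpha}$ and take any rate-$R$ code. A single output $y$
contributes at most $1/M$ to the probability of correct decoding, because
\begin{align*}
&\Pr(\hat W=W,\ \Y=y)\\
&\quad=\frac1M\sum_{w}\Pr(\Y=y\,|\,W=w)\Pr(\hat W=w\,|\,\Y=y)\\
&\quad\leq\frac1M\sum_{w}\Pr(\hat W=w\,|\,\Y=y)\leq\frac1M .
\end{align*}
Summing over the outputs with $S_m(y)\leq nr$ and applying
Lemma~\ref{lem:outputs}, we get
\[
\Pr(\hat W=W)\leq\Pr(S_m>nr)+2^{-n(R-r)+o(n)} .
\]
The first term tends to $0$ by Lemma~\ref{lem:lln}, and the second because
$R>r$. This proves the strong converse, and in particular $C\leq e^{-\alpha}$.

\section{Achievability via Random Coding}
\label{sec:ach}

In the other direction, an output with many tail bits has few explanations.

\begin{lemma}\label{lem:inputs}
If $2^m\geq n$, then at most $2^{n-S_m(y)}$ strings are consistent with any
given output $y$.
\end{lemma}

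Rate $0$ is always achievable, so let $0<R<r<e^{-\alpha}$, and set
$m=\lceil\log n\rceil$. Draw the $M$ codewords independently and uniformly from
$\{0,1\}^n$. The decoder returns any message whose codeword is consistent with
$\Y$. The transmitted codeword is consistent, so an error requires one of the
other $M-1\leq2^{nR}$ codewords to be consistent too. Given $W$ and $\Y=y$, each
of these is still uniform, and by Lemma~\ref{lem:inputs} it is consistent with
probability at most $2^{-S_m(y)}$. By the union bound, the error probability
averaged over codebooks satisfies
\[
\Pr(\hat W\neq W)\leq\Pr(S_m<nr)+2^{-n(r-R)},
\]
which tends to $0$ by Lemma~\ref{lem:lln}. For each $n$, some codebook does at
least as well as the average. Hence $C\geq e^{-\alpha}$, and
Theorem~\ref{thm:main} follows.

\section{Proofs of Lemmas}
\label{sec:proofs}

\begin{lemmarep}
If $p_n\log n\to\alpha\in[0,\infty]$ and $m/\log n\to1$, then
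$S_m/n\to e^{-\alpha}$ in probability.
\end{lemmarep}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
Take $n$ large enough that $n>m$. Position $j$ lies in a tail if and only if
$j>m$ and positions $j-m,\dots,j$ belong to one fragment. Therefore
\[
S_m=\sum_{j=m+1}^{n}\1\{T_{j-m+1}=\dots=T_j=0\}.
\]
Each indicator has mean $(1-p_n)^m$. Two indicators are independent if their
indices differ by at least $m$, and have covariance at most $1$ otherwise. Thus
\[
E[S_m]=(n-m)(1-p_n)^m,\qquad {\rm Var}(S_m)\leq 2mn .
\]
We have $mp_n\to\alpha$. If $\alpha<\infty$, then $p_n\to0$ and
$(1-p_n)^m=e^{-mp_n(1+o(1))}\to e^{-\alpha}$. If $\alpha=\infty$, then
$(1-p_n)^m\leq e^{-mp_n}\to0$. In both cases the mean of $S_m/n$ tends to
$e^{-\alpha}$ and its variance tends to $0$, so Chebyshev's inequality gives the
claim.
\end{proof}

\begin{lemmarep}
For every integer $m\geq1$ and real $s\geq0$, the number of outputs $y$ with
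$S_m(y)\leq s$ is at most
\[
(n+1)^{2^{m+1}}\,(m+1)^{\lceil n/m\rceil}\;2^{s}.
\]
\end{lemmarep}

\begin{proof}[Proof of Lemma~\ref{lem:outputs}]
List the long fragments of $y$ in lexicographic order as $u_1,\dots,u_k$, so
that their heads are also in lexicographic order. Record three items.
\begin{enumerate}
\item[(a)] \emph{The histogram of the heads of all fragments.} There are fewer
than $2^{m+1}$ possible heads, and each occurs between $0$ and $n$ times. This
gives at most $(n+1)^{2^{m+1}}$ possibilities.

\item[(b)] \emph{The set of partial sums $|u_1|+\dots+|u_i|$, $1\leq i\leq k$.}
These lie in $\{1,\dots,n\}$ and are at least $m$ apart. Cover $\{1,\dots,n\}$
by $\lceil n/m\rceil$ blocks of $m$ consecutive integers. Each block contains at
most one partial sum, which gives at most $(m+1)^{\lceil n/m\rceil}$
possibilities.

\item[(c)] \emph{The tails of $u_1,\dots,u_k$, concatenated} and padded with
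zeros to length $\lfloor s\rfloor$. This gives at most $2^s$ possibilities.
\end{enumerate}
The record determines $y$. In (a), the heads of length less than $m$ are the
short fragments, and the heads of length $m$, once sorted, are those of
$u_1,\dots,u_k$ in order. Item (b) gives each $|u_i|$, and the tails can then be
read from (c) one after another.
\end{proof}

For example, let $m=2$, $s=4$ and $y=\{10110,\,0,\,011,\,10\}$. The sorted long
fragments are $011,\,10,\,10110$. The record consists of the heads
$\{0,01,10,10\}$, the partial sums $\{3,5,10\}$, and the string $1110$.

\begin{lemmarep}
If $2^m\geq n$, then at most $2^{n-S_m(y)}$ strings are consistent with any
given output $y$.
\end{lemmarep}

\begin{proof}[Proof of Lemma~\ref{lem:inputs}]
Fix a numbering of the long fragments of $y$, and let $x$ be a concatenation of
the members of $y$. Write down the position in $x$ at which each long fragment
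starts, using $m$ bits for each. Then write down, from left to right, the bits
of $x$ that the long fragments do not cover. Given $y$, this description
determines $x$. It spends $m$ bits on each long fragment and $|u|$ bits on each
short fragment $u$, so its length is
$\sum_{u\in y}\min(|u|,m)=n-S_m(y)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds if repeated fragments are reported only once.
The converse still applies, since the receiver sees a function of $\Y$. For
achievability, let $m=\lceil\log n\rceil$, let $\Y'$ be the set of distinct long
fragments, and decode to a codeword that contains the members of $\Y'$ at
disjoint positions. The description in the last proof shows that at most
$2^{n-S_m(\Y')}$ strings do so. Given the cuts, the fragments of a uniform
codeword are independent and uniform, so a given long fragment equals some other
fragment with probability at most $(n/m)2^{-m}\leq1/m$. Hence the nonnegative
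difference $S_m(\Y)-S_m(\Y')$ has mean at most $n/m$. By Markov's inequality and
Lemma~\ref{lem:lln}, $S_m(\Y')/n\to e^{-\alpha}$ in probability, and
Section~\ref{sec:ach} applies with $S_m(\Y')$ in place of $S_m$.
\end{remark}

\begin{thebibliography}{11}
\footnotesize

\bibitem{SV20}
I.~Shomorony and A.~Vahid, ``Communicating over the torn-paper channel,'' in
\emph{Proc. IEEE GLOBECOM}, 2020. arXiv:2005.12895.

\bibitem{SV21}
I.~Shomorony and A.~Vahid, ``Torn-paper coding,'' \emph{IEEE Trans. Inf.
Theory}, vol.~67, no.~12, pp.~7904--7913, 2021.

\bibitem{HSRT17}
R.~Heckel, I.~Shomorony, K.~Ramchandran, and D.~N.~C. Tse, ``Fundamental limits
of DNA storage systems,'' in \emph{Proc. IEEE ISIT}, 2017. arXiv:1705.04732.

\bibitem{SH19}
I.~Shomorony and R.~Heckel, ``Capacity results for the noisy shuffling
channel,'' in \emph{Proc. IEEE ISIT}, 2019. arXiv:1902.10832.

\bibitem{RVS24}
A.~N. Ravi, A.~Vahid, and I.~Shomorony, ``Recovering a message from an
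incomplete set of noisy fragments,'' arXiv:2407.05544, 2024.

\bibitem{LR26noisy}
J.~Liu and N.~Raviv, ``The capacity of the noisy torn paper channel and the
noisy shuffling channel,'' arXiv:2610.19300, 2026.

\bibitem{XW26}
R.~Xu and L.~Wang, ``Achieving torn-paper channel capacity with successive
revelation,'' arXiv:2608.24506, 2026.

\bibitem{LR26codes}
J.~Liu and N.~Raviv, ``Capacity achieving torn paper codes,'' arXiv:2609.00522,
2026.

\bibitem{Elias74}
P.~Elias, ``Efficient storage and retrieval by content and address of static
files,'' \emph{J. ACM}, vol.~21, no.~2, pp.~246--260, 1974.

\bibitem{Fano71}
R.~M. Fano, ``On the number of bits required to implement an associative
memory,'' Memorandum~61, Computer Structures Group, Project MAC, MIT, 1971.

\bibitem{RVS21}
A.~N. Ravi, A.~Vahid, and I.~Shomorony, ``Coded shotgun sequencing,''
arXiv:2110.02868, 2021.

\end{thebibliography}

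\end{document}
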